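# Recognizing unanimity from opinions on criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki, Moretti and Aleandri choose among alternatives by converting voters' rankings of criteria into counts of pairwise opinions. Their IIS rule then reproduces Nurmi's first method. Suppose that this method, applied to each voter separately, always returns the same single alternative. Can the counts reveal that alternative? The IIS rule may fail to do so, even on their running example. For every table of alternatives and criteria and every number of voters, we characterize when some opinion aggregator succeeds. We then let an opinion order $k$ criteria instead of two. For every table, we determine within a factor of 16 the least $k$ that succeeds for all electorates. Over tables with $m$ criteria, the largest value is $\Theta(\sqrt m)$. If there are at most $n$ voters and $m\ge 4n$, it is exactly $\lfloor\log_2 n\rfloor+2$. Both worst-case bounds are met by Paretian rules that rank the criteria without consulting the table.

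## 1. Introduction

### 1.1. Overview of this research

In Nurmi's procedural choice problem [12], voters rank criteria, and a table records which alternatives satisfy which criteria. His first method combines the rankings, here by the Borda count, and imposes criteria from the top for as long as some alternative survives. Suzuki, Moretti and Aleandri [16] show that this method is induced by their *intersection initial segment* (IIS) rule. The input of that rule is a state of opinion, which counts the voters who place one criterion above another. They note that their interpretation rests on identifying a profile with this state.

We ask what the identification loses. Voters may disagree about criteria and still arrive, each by Nurmi's method, at the same alternative. We call a rule *unanimous* if it then chooses that alternative. Whether a unanimous opinion aggregator exists turns out to depend on the *keys* of the table. A key of $x$ is a set of criteria satisfied by $x$ alone. Our results are as follows.

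- **Pairwise opinions.** We characterize the tables on which Nurmi's method is unanimous (Proposition 1). We also characterize, for each number of voters, the tables on which some opinion aggregator is unanimous (Theorem 1). The latter condition says that no two alternatives both have keys that can be spread thinly among the voters.
- **Richer opinions on a given table.** Let $\kappa$ be the least number of criteria that an opinion must order for a unanimous rule to exist, with no bound on the electorate. Our main result (Theorem 2) determines $\kappa$ for every table within a factor of 16, through a polynomial approximation problem on the keys. In particular, $\kappa$ lies between the orders $\sqrt\rho$ and $\sqrt\rho\log m$, where $\rho$ is a fractional packing number of keys. The logarithm cannot be removed.
- **One rule for all tables.** For $m\ge4$ criteria, the largest $\kappa$ lies between $\sqrt m/5$ and $2\lceil\sqrt m\rceil$. For at most $n$ voters and $m\ge4n$, the corresponding value is exactly $\lfloor\log_2n\rfloor+2$ (Theorem 3).

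### 1.2. Related literature

Opinion aggregation is due to Barberà and Bossert [2], and its version for sets of alternatives is developed in [14]. Subsequent work studies consistency and unanimity axioms for rankings of coalitions [15, 17]. Our question instead concerns the information retained by a state of opinion. It is related to the conflict between aggregating premises and aggregating conclusions [10].

The closest work is that of Halpern, Hossain and Tucker-Foltz [7], who observe a profile through its restrictions to $k$ of the $m$ candidates. Building on [3], they characterize the scoring rules computable from these data, and they prove that finding a plurality winner requires $k=m$. Ouaguenouni et al. [13] classify measures of disagreement by a similar parameter. These papers ask whether a given rule or statistic can be computed. Our lower bounds apply to every unanimous rule, and they require two indistinguishable profiles whose voters' choices are entirely disjoint. Our upper bounds show that Pareto efficiency needs far less information than plurality. As far as we know, neither question has been treated before.

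Several tools are borrowed. Our packing numbers are instances of fractional block sensitivity. Its relation to polynomial degree, following Nisan and Szegedy [11], is due to Kulkarni and Tal [9] and Anshu, Ben-David and Kundu [1], and Lemma 2 uses the argument of [1]. The duality in Lemma 1 is familiar from bounded indistinguishability [4]. Polynomials of degree about $\sqrt m$ that isolate a first position appear in sequence reconstruction [5, 8]. Lemma 8 is the null design bound of Frankl and Pach [6]. The main new steps are Lemmas 4 and 6, which pass between functions of rankings and polynomials on keys in both directions.

Section 2 sets up the model, and Section 3 treats pairwise opinions. Section 4 proves the main result. Section 5 constructs rules that work on all tables, and Section 6 concludes.

## 2. Model

Let $X$ be a finite set of alternatives and $C$ a set of $m$ criteria. A *table* specifies the set $\mathrm{Tr}(c)$ of alternatives satisfying each $c\in C$. As in [16], $|X|\ge3$, and the sets $\mathrm{Tr}(c)$ are nonempty and distinct. Write $C_x=\{c:x\in \mathrm{Tr}(c)\}$.

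A *ranking* is a linear order on $C$, and a *profile* is a list $P=(\sigma_1,\dots,\sigma_n)$ of rankings, with $n\ge1$. A *criteria-based social choice correspondence* (CSCC) assigns a nonempty subset of $X$ to each profile.

Let $\Sigma_1\succ\dots\succ\Sigma_l$ be the classes of criteria in decreasing order of Borda score. Put $T_0=X$, and let $T_j$ consist of the alternatives satisfying all of $\Sigma_1\cup\dots\cup\Sigma_j$. *Nurmi's first method* $F^{N1}$ returns the last nonempty $T_j$. For a single ranking $\sigma$, it returns the maximizers of the IIS score
$$e_\sigma(x)=\text{the length of the longest initial segment of }\sigma\text{ contained in }C_x .$$

**Definition 1 (keys and unanimity).** A *key* of $x$ is a set $K\subseteq C$ with $\bigcap_{c\in K}\mathrm{Tr}(c)=\{x\}$. Let $X^*$ be the set of alternatives that have a key. A ranking $\sigma$ *singles out* $x$ if one of its initial segments is a key of $x$, or equivalently if $F^{N1}(\sigma)=\{x\}$. A CSCC is *unanimous for $n$ voters* if it returns $\{x\}$ whenever all $n$ voters single out $x$. It is *unanimous* if this holds for every $n$.

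Alternatives with identical rows have no keys. To count them as one outcome, one merges them first.

**Example 1.** The running example of [16] has six properties $a,\dots,f$ of voting rules. After merging Copeland and Kemeny into one alternative CK, its rows are as follows.

| $x$ | CK | Dodgson | Maximin | Plurality | Borda | Approval |
|---|---|---|---|---|---|---|
| $C_x$ | $abcde$ | $ace$ | $acde$ | $cdef$ | $bdef$ | $df$ |

The minimal keys are $\{a,b\}$ and $\{b,c\}$ for CK, $\{c,f\}$ for Plurality, and $\{b,f\}$ for Borda. The other alternatives have none. Both voters in the profile
$$b\succ a\succ f\succ d\succ e\succ c,\qquad b\succ c\succ f\succ d\succ e\succ a$$
single out CK. However, $b$ scores 12, $f$ scores 8, and every other criterion scores at most 6. Hence $F^{N1}$ selects the alternative Borda.

**Definition 2 (arity).** The *$k$-ary state* of a profile records, for each set of at most $k$ criteria and each order on that set, the number of voters who induce that order. A rule is *$k$-ary* if it depends only on this state. The *arity* $\kappa$ of a table is the least $k\ge1$ for which a unanimous $k$-ary CSCC exists.

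The $k$-ary state includes the number of voters, and clearly $\kappa\le m$. The 2-ary state is the induced state of opinion of [16]. An *opinion aggregator* maps this state to a weak order on $X$, and it induces the CSCC that selects the top class. Thus the CSCCs induced by opinion aggregators are exactly the 2-ary ones.

A real function of a ranking is *$k$-local* if it is a sum of functions, each depending only on the order of at most $k$ criteria. Its sum over the voters is determined by the $k$-ary state. A *$k$-clash* between distinct $x,y\in X^*$ is a pair of profiles with the same $k$-ary state, such that all voters of the first single out $x$ and all voters of the second single out $y$.

**Lemma 1.** (i) A $k$-ary CSCC that is unanimous for $n$ voters exists if and only if there is no $k$-clash with $n$ voters. A unanimous one exists if and only if there is no $k$-clash at all.

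(ii) There is no $k$-clash between $x$ and $y$ if and only if some $k$-local function is positive on all rankings that single out $x$ and negative on all rankings that single out $y$.

**Proof of Lemma 1.** (i) A clash forces two different outputs at one state. If there is no clash, return $\{x\}$ at every state arising from a profile unanimous for $x$, and return $X$ elsewhere.

(ii) Regard the state of a single ranking as a 0–1 vector. Form the convex hull of these vectors over the rankings that single out $x$, and do the same for $y$. A clash gives a common point of the two hulls. Conversely, if the hulls meet, the linear system for the two sets of weights has a rational solution, and clearing denominators gives a clash. Finally, two polytopes are disjoint exactly when an affine function separates them strictly. Affine functions of these vectors are exactly the $k$-local functions. ∎

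For distinct $x,y\in X^*$, put
$$C_{xy}=C_x\setminus C_y,\qquad \mathcal K_{xy}=\{K\cap C_{xy}:K\text{ is a key of }x\}.$$
A set $S\subseteq C_{xy}$ belongs to $\mathcal K_{xy}$ exactly when $(C_x\cap C_y)\cup S$ is a key of $x$. Thus $\mathcal K_{xy}$ is nonempty, is closed upward in $C_{xy}$, and does not contain $\emptyset$.

**Definition 3 (loads).** The *integer load* and the *fractional load* are
$$\lambda^n_{xy}=\min_{S_1,\dots,S_n\in\mathcal K_{xy}}\ \max_{c\in C_{xy}}|\{i:c\in S_i\}|,\qquad 
\alpha_{xy}=\min_{\mu}\ \max_{c\in C_{xy}}\Pr_{S\sim\mu}[c\in S],$$
where $\mu$ ranges over lotteries on $\mathcal K_{xy}$. The *packing number* is $\nu_{xy}=1/\alpha_{xy}$.

We have $1\le\nu_{xy}\le m$ and $\lambda^n_{xy}\ge n\alpha_{xy}$. An optimal lottery can be chosen rational, so $\lambda^n_{xy}=n\alpha_{xy}$ for all multiples $n$ of some integer. By the minimax theorem, there is a probability vector $v$ on $C_{xy}$ such that
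$$v(S):=\sum_{c\in S}v_c\ \ge\ \alpha_{xy}\qquad\text{for all }S\in\mathcal K_{xy}.\tag{1}$$

**Example 2 (two-block tables).** Partition $C$ into sets $A$ and $B$, each with at least two elements. Let $C_x=A$ and $C_y=B$. For each criterion $c$, add an alternative satisfying only $c$. Then $X^*=\{x,y\}$, and the keys of $x$ are the subsets of $A$ with at least two elements. Hence $\nu_{xy}=|A|/2$, and likewise $\nu_{yx}=|B|/2$.

## 3. Unanimity with pairwise opinions

We first identify the cause of the failure in Example 1.

**Proposition 1.** $F^{N1}$ is unanimous if and only if every $x\in X^*$ with $C_x\ne C$ has a key contained in all its keys. Otherwise it already fails for two voters.

**Proof of Proposition 1.** Assume the condition, and let all voters single out $x$. If $C_x=C$, then $T_l=\{x\}$. Otherwise let $K$ be the smallest key of $x$. Every voter ranks all of $K$ above all of $C\setminus C_x$, so the Borda order does too, strictly. If $\Sigma_j$ is the last class meeting $K$, then $T_j=\{x\}$. Hence $F^{N1}$ returns $\{x\}$.

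Conversely, let $x\in X^*$ have no smallest key, and let $c^*\notin C_x$. The keys of $x$ are the subsets of $C_x$ that meet every set $C_x\setminus C_z$ with $z\ne x$. If all inclusion-minimal sets of this form were singletons, their union would be a smallest key. So some minimal set $G=C_x\setminus C_z=\{g_1,\dots,g_t\}$ has $t\ge2$. By minimality, $H\cup\{g\}$ is a key for every $g\in G$, where $H=C_x\setminus G$.

Let $R=C\setminus(C_x\cup\{c^*\})$. Both rankings
$$H,\ g_1,\ c^*,\ R,\ g_2,\dots,g_t\qquad\text{and}\qquad H,\ g_t,\ c^*,\ R,\ g_{t-1},\dots,g_1$$
single out $x$. The criteria with a higher Borda score than $c^*$ are exactly those in $H$. If $c^*\in\Sigma_j$, it follows that $x,z\in T_{j-1}$ and $x\notin T_j$. The output therefore contains $z$ or omits $x$. ∎

Another opinion aggregator may do better. The next theorem says exactly when.

**Theorem 1.** Some opinion aggregator induces a CSCC that is unanimous for $n$ voters if and only if
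$$\lambda^n_{xy}+\lambda^n_{yx}>n\qquad\text{for all distinct }x,y\in X^*.\tag{2}$$
Consequently, $\kappa\le2$ if and only if $\alpha_{xy}+\alpha_{yx}>1$ for all distinct $x,y\in X^*$.

**Proof of Theorem 1.** *'If' part.* Let $o(a,b)$ be the number of voters who rank $a$ above $b$. Say that $x$ *beats* $y$ if some $a\in C_{xy}$ satisfies $o(a,b)\ge\lambda^n_{xy}$ for every $b\in C_{yx}$. By (2), two alternatives cannot beat each other. Select the member of $X^*$ that beats all other members if there is one, and use $F^{N1}$ otherwise. This rule is 2-ary.

Suppose that each voter $i$ begins with a key $K_i$ of $x$, and let $y\in X^*\setminus\{x\}$. Some $a\in C_{xy}$ lies in at least $\lambda^n_{xy}$ of the sets $K_i$. The corresponding voters rank $a$ above every criterion outside $C_x$. Hence $x$ beats $y$, and the rule selects $x$.

*'Only if' part.* Suppose that $\lambda^n_{xy}+\lambda^n_{yx}\le n$. Write $\lambda=\lambda^n_{xy}$, $A=C_{xy}$, $B=C_{yx}$, $D=C_x\cap C_y$ and $R=C\setminus(C_x\cup C_y)$. By upward closure, we can choose $S_1,\dots,S_n\in\mathcal K_{xy}$ covering each element of $A$ exactly $\lambda$ times. Likewise, we can choose $S'_1,\dots,S'_n\in\mathcal K_{yx}$ covering each element of $B$ exactly $n-\lambda$ times. Define two profiles by
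$$\sigma_i:\ D,\ S_i,\ S_i',\ B\setminus S_i',\ A\setminus S_i,\ R,\qquad\quad
\sigma_i':\ D,\ S_i',\ S_i,\ A\setminus S_i,\ B\setminus S_i',\ R,$$
where every block follows one fixed order of $C$.

The first profile is unanimous for $x$, and the second for $y$. The rankings $\sigma_i$ and $\sigma_i'$ differ only on pairs $a\in A$, $b\in B$. In $\sigma_i$, $a$ is above $b$ exactly when $a\in S_i$. In $\sigma'_i$, $a$ is above $b$ exactly when $b\notin S'_i$. Each event holds for exactly $\lambda$ voters, so the profiles form a 2-clash.

The last assertion follows because $\lambda^n_{xy}\ge n\alpha_{xy}$, with equality for all pairs at a suitable $n$. ∎

In Example 1, every key of Plurality or Borda contains $f$, and every key of Plurality contains $c$. Each pair in $X^*$ therefore has a fractional load equal to 1, and a unanimous opinion aggregator exists. In a two-block table with $|A|=|B|=4$, none exists even for two voters.

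**Example 3.** Take a connected graph on a vertex set $A$ with $|A|\ge3$, and form the two-block table with $|B|=6$. Replace the auxiliary alternatives of $A$ by one alternative with row $A\setminus\{u,w\}$ for each edge $uw$. The keys of $x$ are now the vertex covers. We have $\lambda^3_{yx}=1$, and $\lambda^3_{xy}\le2$ exactly when the graph is 3-colorable. Since a clash certifies failure, deciding whether a table admits an opinion aggregator that is unanimous for three voters is coNP-complete.

## 4. The arity of a table

A *polynomial of degree at most $k$* on the subsets of a set $A$ is a function $p(S)=\sum_{U\subseteq S,\,|U|\le k}p_U$ with real coefficients $p_U$.

**Definition 4.** For distinct $x,y\in X^*$, let
$$E_k(x,y)=\min\Big\{\max_{S\in\mathcal K_{xy}}|p(S)|:\ \deg p\le k,\ p(\emptyset)=1\Big\},$$
$$d_{xy}=\min\big\{k\ge1:\ E_k(x,y)\le\min\{\tfrac12,\ k^2\alpha_{yx}\}\big\},$$
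where $p$ is a polynomial on the subsets of $C_{xy}$. Put
$$\delta=\max_{x\ne y}\min\{d_{xy},d_{yx}\},\qquad \rho=\max_{x\ne y}\min\{\nu_{xy},\nu_{yx}\},$$
with both maxima taken over $X^*$.

The number $d_{xy}$ is finite because $E_k(x,y)=0$ for $k=|C_{xy}|$. It is the degree needed to distinguish the keys of $x$ from the empty set, to an accuracy set by the keys of $y$. These definitions involve only sets of criteria, and no rankings.

We prepare the main theorem with five lemmas. Write $\mathsf T_q$ for the Chebyshev polynomial of degree $q$. We use Markov's inequality in the following form: if a polynomial of degree $q$ maps $[0,1]$ into an interval of length $L$, then its derivative on $[0,1]$ is at most $q^2L$ in absolute value.

**Lemma 2 (cf. [1]).** Let $p$ be a polynomial of degree at most $k$ on the subsets of $A$, with all values in an interval of length $L$. Let $S$ be a random subset of $A$ with a rational distribution. Suppose that $\Pr[c\in S]\le\alpha$ for all $c$, where $\alpha>0$ is rational. Then
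$$|\mathbb E\,p(S)-p(\emptyset)|\le\tfrac{\pi^2}{4}\,\alpha k^2L .$$

**Proof of Lemma 2.** For arbitrarily large $N$, we may take $S$ to be uniform on a list $S_1,\dots,S_N$, with $\lambda=\alpha N$ an integer. Put $q=\lceil\frac\pi2\sqrt\lambda\rceil$ and
$$h(t)=\tfrac12\Big(1-\mathsf T_q\big(1-t(1-\cos\tfrac\pi q)\big)\Big).$$
Then $h(0)=0$ and $h(1)=1$. Since $\lambda(1-\cos\frac\pi q)\le\lambda\pi^2/(2q^2)\le2$, the polynomial $h$ maps $[0,\lambda]$ into $[0,1]$.

The multilinear extension of $p$ to $[0,1]^A$ takes values in the same interval as $p$. For $J\subseteq\{1,\dots,N\}$, let $\hat p(J)$ be its value at the point with coordinates $h(|\{i\in J:c\in S_i\}|)$, $c\in A$. Then $\hat p$ has degree at most $kq$, and $\hat p(\emptyset)=p(\emptyset)$ and $\hat p(\{i\})=p(S_i)$.

Let $\psi(s)$ be the mean of $\hat p(J)$ when each index enters $J$ independently with probability $s$. This is a polynomial in $s$ of degree at most $kq$. Markov's inequality gives
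$$\Big|\sum_i\big(p(S_i)-p(\emptyset)\big)\Big|=|\psi'(0)|\le k^2q^2L .$$
Divide by $N$ and let $N\to\infty$. ∎

Fix distinct $x,y\in X^*$, and let $\Omega$ be the set of rankings that begin with $D=C_x\cap C_y$. For $\sigma\in\Omega$ and $S\subseteq C_{xy}$, let $\sigma^S\in\Omega$ be obtained by moving the criteria of $S$, in their existing order, to the places just after $D$. Define $\sigma^S$ in the same way for $S\subseteq C_{yx}$.

**Lemma 3 (promotion).** If $Q$ is $k$-local and $\sigma\in\Omega$, then $S\mapsto Q(\sigma^S)$ is a polynomial of degree at most $k$ on the subsets of $C_{xy}$. If $S\in\mathcal K_{xy}$, then $\sigma^S$ singles out $x$. The same holds with $x$ and $y$ exchanged.

**Proof of Lemma 3.** The order that $\sigma^S$ induces on a set $V$ depends only on $S\cap V$. Every function of $S\cap V$ is a polynomial of degree at most $|V|$. For the second claim, $D\cup S$ is a key of $x$ and an initial segment of $\sigma^S$. ∎

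For the lower bound, we promote keys starting from rankings at which a separating function is extremal.

**Lemma 4 (lower bound).** Suppose that there is no $k$-clash between $x$ and $y$. Then, possibly after exchanging $x$ and $y$, both $\nu_{xy}\le\frac{\pi^2}{2}k^2$ and $d_{xy}\le2k$.

**Proof of Lemma 4.** Take $Q$ from Lemma 1(ii), and write
$$M^+=\max_\Omega Q,\qquad M^-=-\min_\Omega Q,\qquad L=M^++M^-.$$
Both $M^+$ and $M^-$ are positive. Exchanging $x$ with $y$ and $Q$ with $-Q$ if necessary, assume that $M^+\le M^-$.

Choose $\sigma\in\Omega$ with $Q(\sigma)=-M^-$, and let $p(S)=Q(\sigma^S)$ for $S\subseteq C_{xy}$. By Lemma 3, $p$ has degree at most $k$ and is positive on $\mathcal K_{xy}$. All its values lie in $[-M^-,M^+]$, and $p(\emptyset)=-M^-$. Lemma 2, applied to an optimal lottery on $\mathcal K_{xy}$, gives
$$\tfrac12\le M^-/L\le\tfrac{\pi^2}4\alpha_{xy}k^2 .$$
This is the first claim.

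The polynomial $(M^+-p)/L$ equals 1 at $\emptyset$ and lies in $[0,M^+/L]$ on $\mathcal K_{xy}$. Therefore
$$E_k(x,y)\le M^+/L\le\tfrac12 .$$

Now choose $\tau\in\Omega$ with $Q(\tau)=M^+$. The polynomial $S\mapsto Q(\tau^S)$ on the subsets of $C_{yx}$ equals $M^+$ at $\emptyset$ and is negative on $\mathcal K_{yx}$. Lemma 2 gives $M^+/L\le\frac{\pi^2}{4}\alpha_{yx}k^2$. Hence
$$E_{2k}(x,y)\le E_k(x,y)\le\min\{\tfrac12,(2k)^2\alpha_{yx}\},$$
which is the second claim. ∎

For the upper bound, we need an increasing polynomial that rises steeply from zero. We integrate the Jackson kernel.

**Lemma 5.** For each $k\ge1$ there is a polynomial $U$ of degree at most $2k-1$, nondecreasing on $[0,1]$, with $U(0)=0$, $U(1)=1$ and
$$U(t)\ge\tfrac1{13}\min\{1,k^2t\}\qquad(0\le t\le1).$$

**Proof of Lemma 5.** The polynomial $u(t)=(1-\mathsf T_k(1-2t))/(2k^2t)$ has degree $k-1$. For $t=\sin^2\varphi$ with $0<\varphi\le\pi/2$, it equals $\big(\sin k\varphi/(k\sin\varphi)\big)^2$. Thus $0\le u(t)\le\min\{1,1/(k^2t)\}$, and
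$$I:=\int_0^1u^2\le 2/k^2 .$$
If $t\le1/k^2$, then $k\varphi\le\frac\pi2k\sin\varphi\le\frac\pi2$. In that case $\sin k\varphi\ge\frac2\pi k\sin\varphi$, so $u(t)\ge4/\pi^2$. The polynomial $U(t)=I^{-1}\int_0^tu^2$ therefore satisfies $U(t)\ge\frac{8}{\pi^4}\min\{1,k^2t\}$, and $8/\pi^4>1/13$. ∎

**Lemma 6 (upper bound).** There is no $8d_{xy}$-clash between $x$ and $y$.

**Proof of Lemma 6.** Write $k=d_{xy}$, $A=C_{xy}$, $B=C_{yx}$ and $\beta=\alpha_{yx}$. Let $p$ attain $\varepsilon=E_k(x,y)$. Let $v$ be a probability vector on $B$ satisfying (1) for $\mathcal K_{yx}$, and take $U$ from Lemma 5.

For a ranking $\sigma$ and $b\in B$, let $A_b$ and $B_b$ be the sets of criteria of $A$ and of $B$, respectively, that are ranked above $b$. Define
$$w_b=U\big(v(B_b)+v_b\big)-U\big(v(B_b)\big),\qquad Q(\sigma)=\sum_{b\in B}w_b\,p(A_b)^6 .$$
The weights $w_b$ are nonnegative, and their sum telescopes to 1. The summand for $b$ is a polynomial of degree at most $8k-1$ in the indicators of the events "$c$ is above $b$". Each monomial depends on the order of at most $8k$ criteria, so $Q$ is $8k$-local.

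Suppose that $\sigma$ begins with a key $K$ of $x$. Every $b\in B$ lies below $K$, so $A_b\supseteq K\cap A$ and $A_b\in\mathcal K_{xy}$. Since $\varepsilon\le\min\{\frac12,k^2\beta\}$, we obtain
$$Q(\sigma)\le\varepsilon^6\le\tfrac1{32}\min\{1,k^2\beta\}.$$

Suppose instead that $\sigma$ begins with a key $K$ of $y$. Then $S=K\cap B$ belongs to $\mathcal K_{yx}$ and is an initial segment of the order induced on $B$. For $b\in S$ we have $A_b=\emptyset$, so $p(A_b)=1$. All summands of $Q$ are nonnegative. Hence
$$Q(\sigma)\ge\sum_{b\in S}w_b=U(v(S))\ge U(\beta)\ge\tfrac1{13}\min\{1,k^2\beta\}.$$

The mean of $Q$ therefore differs between any profile unanimous for $x$ and any profile unanimous for $y$. So their $8k$-ary states differ. ∎

We can now state the main result. If $|X^*|\le1$, a constant rule is unanimous and $\kappa=1$.

**Theorem 2.** For every table with $|X^*|\ge2$,

(i) $\quad\delta/2\le\kappa\le8\delta$;

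(ii) $\quad\dfrac{\sqrt2}{\pi}\sqrt\rho\ \le\ \kappa\ \le\ 8\Big\lceil\sqrt\rho\,\Big(1+\dfrac12\ln\dfrac m\rho\Big)\Big\rceil$.

**Proof of Theorem 2.** There is no $\kappa$-clash, so Lemma 4 applies to every pair and gives both lower bounds. By Lemma 6, no pair has an $8\delta$-clash. Lemma 1(i) then completes the proof of (i).

For the upper bound in (ii), fix a pair and label it so that $\nu:=\nu_{xy}\le\nu_{yx}$. Then $\nu\le\rho$. Put $\alpha=1/\nu$, and take $v$ as in (1). If $\alpha=1$, the polynomial $1-v(S)$ shows that $d_{xy}=1$. Otherwise, let
$$p(S)=\mathsf T_k\Big(\frac{1+\alpha-2v(S)}{1-\alpha}\Big)\Big/\ \mathsf T_k\Big(\frac{1+\alpha}{1-\alpha}\Big).$$
We have $p(\emptyset)=1$. On $\mathcal K_{xy}$, the numerator lies in $[-1,1]$. The denominator is at least
$$\frac12\Big(\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\Big)^k\ge\frac12e^{2k\sqrt\alpha}.$$
For $k=\lceil\sqrt\nu(1+\frac12\ln(m/\nu))\rceil$, it follows that
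$$E_k(x,y)\le2e^{-2}\,\nu/m\le\min\{\tfrac12,k^2\alpha_{yx}\},$$
since $\nu\le m$, $k^2\ge\nu$ and $\alpha_{yx}\ge1/m$. Thus $d_{xy}\le k$. The function $\sqrt\nu(1+\frac12\ln(m/\nu))$ is nondecreasing on $[1,m]$, so (i) gives the bound. ∎

The next example shows that $\rho$ alone does not determine the order of $\kappa$.

**Example 4.** Take a two-block table with $|A|=|B|=r$, where $r\ge4$ is even. Replace the auxiliary alternatives of $A$ by one alternative for each subset of $A$ of size $r/2-1$, with that subset as its row. The keys of $x$ are the subsets of $A$ of size at least $r/2$. Thus $\nu_{xy}=2$, $\nu_{yx}=r/2$ and $\rho=2$. We claim that $\kappa=\Theta(\log m)$. The upper bound is Theorem 2(ii).

For the lower bound, let $1\le j\le r/2$ and let $p$ attain $E_j=E_j(x,y)$. The average of $p$ over the $s$-element subsets is a polynomial in $s$ of degree at most $j$. It equals 1 at $s=0$ and is bounded in absolute value by $E_j$ at the integers in $[r/2,r]$. Interpolate at the points $r/2+ih$ for $0\le i\le j$, where $h=\lfloor r/(2j)\rfloor\ge r/(4j)$. This gives
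$$1\le E_j\sum_{i=0}^j\frac{r^j}{h^j\,i!\,(j-i)!}\le E_j\frac{(8j)^j}{j!}\le E_j(8e)^j .$$
Hence $E_j\le2j^2/r$ forces $j=\Omega(\log r)$, and so $d_{xy}=\Omega(\log r)$. By Lemma 4, either $d_{xy}\le2\kappa$ or $\nu_{yx}=r/2\le\pi^2\kappa^2/2$. Both cases give $\kappa=\Omega(\log m)$.

## 5. One rule for all tables

The rules obtained so far are tailored to the table. We now keep the two steps of Nurmi's method and replace only the Borda count.

A *ranking rule* $G$ maps each profile to a ranking of $C$. On a given table, it induces the CSCC that selects the maximizers of $e_{G(P)}$. We call $G$ *Paretian* on the table if, for all profiles $P$ and all $x,y\in X$,
$$e_{\sigma_i}(x)>e_{\sigma_i}(y)\ \text{ for all }i\quad\Longrightarrow\quad e_{G(P)}(x)>e_{G(P)}(y).$$
The induced CSCC is then unanimous.

**Lemma 7.** Suppose that $G$ builds its ranking from the top, and that each new criterion is some voter's favorite among those not yet placed. Then $G$ is Paretian on every table.

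**Proof of Lemma 7.** Let $e_{\sigma_i}(x)>e_{\sigma_i}(y)$ for all $i$. If $C_x=C$, then $C_y\neq C$ and the conclusion is immediate. Otherwise, let $c$ be the first criterion in $G(P)$ that $x$ fails. Let $i$ be a voter whose favorite remaining criterion was $c$ when it was placed. Since $e_{\sigma_i}(y)<e_{\sigma_i}(x)$, the alternative $y$ fails some criterion that $i$ ranks above $c$. That criterion was placed before $c$, so $e_{G(P)}(y)<e_{G(P)}(x)$. ∎

**Lemma 8 ([6]).** Let $g$ be a nonzero real function on the subsets of a finite set. Suppose that $\sum_{S\supseteq W}g(S)=0$ whenever $|W|<k$. Then $g$ is nonzero on at least $2^k$ sets.

**Proof of Lemma 8.** The case $k=0$ is trivial. For $k\ge1$, taking $W=\emptyset$ shows that the support contains two sets. Choose an element $c$ that lies in exactly one of them. The functions $g(S)\mathbf 1[c\in S]$ and $g(S)\mathbf 1[c\notin S]$ are nonzero, have disjoint supports, and satisfy the hypothesis for $k-1$. Apply induction to each. ∎

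**Theorem 3.** (i) For every $m$, there is a $2\lceil\sqrt m\rceil$-ary ranking rule that is Paretian on every table with $m$ criteria. For every $m\ge4$, some table with $m$ criteria has $\kappa\ge\sqrt m/5$.

(ii) For every $m$ and $n$, there is a $(\lfloor\log_2n\rfloor+2)$-ary ranking rule that is Paretian on every table with $m$ criteria, for profiles of at most $n$ voters. If $m\ge4n$, then on some table with $m$ criteria no $(\lfloor\log_2n\rfloor+1)$-ary CSCC is unanimous on all profiles of at most $n$ voters.

**Proof of Theorem 3.** *Upper bound in (i).* Suppose that $r\ge2$ criteria remain to be placed. Let $d$ be the least positive integer with $d(d+1)\ge r$. Then $d\le r-1$ and $d\le\lceil\sqrt m\rceil$. The discrete Chebyshev (Hahn) polynomial
$$H(t)={}_3F_2(-d,\,d+1,\,-t;\ 1,\,1-r;\ 1)$$
has degree $d$. It is orthogonal to all polynomials of lower degree with respect to counting measure on $\{0,\dots,r-1\}$ [18, §§18.19–18.20]. Its series gives
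$$H(0)=1,\qquad H(1)=1-\frac{d(d+1)}{r-1}<0 .$$
So $H$ has a root $z\in(0,1)$. Put $R(t)=H(t)/(t-z)$ and $q(t)=(1-t)R(t)^2$. Then $q(t)\le0$ for $t\ge1$. By orthogonality,
$$\sum_{t=0}^{r-1}q(t)=(1-z)\sum_{t=0}^{r-1}R(t)^2-\sum_{t=0}^{r-1}H(t)R(t)=(1-z)\sum_{t=0}^{r-1}R(t)^2>0 .$$

Each voter gives $q(t)$ points to a remaining criterion $c$, where $t$ is the number of remaining criteria that the voter ranks above $c$. Place next a criterion with the highest total, breaking ties by a fixed order. The totals have a positive sum, so the chosen criterion has a positive total. It is therefore some voter's favorite among those remaining, and Lemma 7 applies.

The points given to $c$ form a polynomial of degree $2d-1$ in the indicators of "$c'$ is above $c$". They are therefore $2d$-local, and every step is determined by the $2\lceil\sqrt m\rceil$-ary state.

*Lower bound in (i).* The two-block table with $|A|=\lfloor m/2\rfloor$ has $\rho=\lfloor m/2\rfloor/2\ge m/5$. Theorem 2(ii) gives $\kappa\ge\frac{\sqrt2}{\pi}\sqrt{m/5}\ge\sqrt m/5$.

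*Upper bound in (ii).* Let $k=\lfloor\log_2n\rfloor+2$, so that $2n<2^k$. Fix a criterion $c$, and let $S_i$ be the set of criteria that voter $i$ ranks above $c$. The $k$-ary state determines $|\{i:W\subseteq S_i\}|$ for every $W$ with $|W|<k$.

Consider two profiles of at most $n$ voters with the same $k$-ary state. The difference of the multiplicity functions of their sets $S_i$ is supported on at most $2n$ sets. By Lemma 8, it vanishes. So the state determines the multiset $\{S_i\}$ for each $c$. In particular, it determines whether $c$ is some voter's favorite within any given set of criteria. We may thus place, at each step, the first such criterion in a fixed order, and Lemma 7 applies. On larger profiles, let the rule return a fixed ranking.

*Lower bound in (ii).* Let $k=\lfloor\log_2n\rfloor+1$, so that $2^k\le2n\le\lfloor m/2\rfloor$. Take a two-block table with $|A|,|B|\ge2^k$. Assign to the words $w\in\{0,1\}^k$ disjoint pairs of criteria $D_w$. Choose $D_w\subseteq A$ if $w$ has even weight, and $D_w\subseteq B$ otherwise.

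For $z\in\{0,1\}^k$, let $\sigma_z$ list the pairs $D_w$ in the lexicographic order of $w\oplus z$, followed by the unused criteria. Within each pair, and among the unused criteria, use a fixed order. The ranking $\sigma_z$ begins with $D_z$. It therefore singles out $x$ if $z$ has even weight, and $y$ otherwise. The even words and the odd words give two profiles of $2^{k-1}\le n$ voters each.

The relative order of $D_w$ and $D_{w'}$ in $\sigma_z$ depends only on $z_j$, where $j$ is the first coordinate at which $w$ and $w'$ differ. A set of at most $k$ words produces at most $k-1$ such coordinates, because each occurs between two lexicographically consecutive members of the set. Hence, for any set of at most $k$ criteria, some coordinate of $z$ has no effect on their order. Flipping that coordinate matches the voters of the two profiles while preserving the induced order. The profiles form a $k$-clash. ∎

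## 6. Concluding remarks

Passing from a profile to its state of opinion can hide an agreement among all voters. Theorem 1 identifies the tables on which this happens, and Theorem 2 measures, up to a constant factor, how much richer opinions must be to prevent it. By Theorem 3, knowing the table saves at most a constant factor in the worst case. It can save much more on a particular table, as Example 1 shows.

Three questions remain. First, by Theorem 3(ii), a clash at arity of order $\sqrt m$ needs $2^{\Omega(\sqrt m)}$ voters, and our existence proof gives no comparable upper bound on the electorate. We do not know whether the worst-case arity is $\Theta(\min\{\sqrt m,\log n\})$ for all $m$ and $n$. Second, the scores in Theorem 3(i) need not decrease with position, and we do not know what arity is required if the ranking rule must also be monotone. Third, our characterizations concern agreement on a single alternative. It would be interesting to extend them to voters who agree on a larger choice set.
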